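# Safe Navigation among Moving and Deforming Obstacles using Geodesic Density Functions: A Sharp Speed Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops density-based feedback for a single integrator in a bounded, connected free space of dimension $n\ge2$ whose boundary moves and deforms at speed at most $v$. The obstacles may have any shape, provided that the unsafe set has uniformly positive reach, stays away from the target, and starts away from the initial set. Let $\Lambda$ be the largest rate at which the moving environment increases the shortest-path distance to the target, measured with a fixed safety margin. For every speed limit $U>\sqrt{\Lambda^2+v^2}$, we construct a feedback that is smooth in the state and is computed from the current map, without obstacle velocities. Every trajectory from the initial set is safe, almost every one converges, and the arrival time has an explicit exponential tail. The target may move at the same time if its velocity is known. The threshold is sharp in the worst case: below it, there are periodic environments in which no controller succeeds. Finally, any strategy that reaches the target in bounded time from all states, keeping the same margin, can be replaced by a density feedback of any speed exceeding those of the strategy, the obstacles and the target.

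## 1 Introduction

A robot among moving obstacles must avoid them and still make progress toward its goal, using limited speed. Avoidance can be enforced locally. Progress is harder to guarantee, because the environment may lengthen the remaining route faster than the robot covers it.

Gradient-based methods address both tasks with one vector field. Navigation functions give almost global convergence in static sphere and star worlds [1], and have been extended to sphere worlds with moving obstacles and destinations [2]. Modulated vector fields handle convex and star-shaped obstacles [3]. Descending the shortest-path distance accommodates general shapes [4], but the resulting feedback is discontinuous. For time-invariant driftless systems, Rifford obtained smooth almost globally stabilizing feedbacks from semiconcave control Lyapunov functions [5].

Reactive and optimization-based methods allow richer motions. Matveev, Hoy and Savkin [6] prove safety among deforming planar obstacles, and progress when these are convex and suitably spaced. They leave deforming mazes open. Dahlin and Karayiannidis [7] prove convergence in planar scenes that eventually become static. Safety fields computed from Poisson's equation cover general moving geometry [8], but certify avoidance only. Space-time harmonic potentials [9] require a forecast of the obstacles.

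Density functions offer a dual approach, based on Rantzer's criterion [10] and its time-varying version [11]. Zheng, Narayanan and Vaidya [12] proposed following the gradient of an explicit density. The closest work to ours is that of Narayanan, Moyalan and Vaidya [13]. Their theorems assert almost everywhere (a.e.) safe navigation among balls when either the balls or the target move. They give no speed threshold or arrival rate. Their avoidance argument also has a gap (Remark 2), and we do not rely on it.

Our construction replaces the Euclidean distance in [13] by the geodesic distance, and then smooths the density together with its flux. Under Assumption 1 below, the contributions are the following.

1. Any speed $U>\sqrt{\Lambda^2+v^2}$ suffices for safety from all initial states and convergence from almost all, among deforming obstacles of general shape and topology (Theorem 1). If $U>\Lambda+2v$, the feedback can be taken along the gradient of the density, as in [13].
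2. The same conditions suffice when the target and the obstacles move simultaneously (Theorem 2).
3. No smaller function of $\Lambda,v>0$ is a sufficient threshold, even for controllers that know the future (Theorem 4).
4. In each individual environment, density feedback matches the speed of any strategy that keeps the safety margin and has bounded arrival time. The loss is arbitrarily small, provided the robot is faster than the obstacles and the target (Theorem 3).

The cost of this generality is that the feedback needs the whole current map, whereas the formula in [13] is local.

Section 2 collects the geometric facts and a density criterion. Section 3 constructs the controllers and proves Theorems 1–3. Section 4 examines two families of environments, the second of which proves sharpness. Section 5 concludes, and the Appendix proves two lemmas.

## 2 Preliminaries and Notations

**Notations:** The workspace $X\subset\mathbb R^n$, $n\ge2$, is bounded and open. The unsafe set $X_u(t)$, $t\ge0$, is closed and contains $\mathbb R^n\setminus X$. The clearance is $d(t,x)=\operatorname{dist}(x,X_u(t))$. The measurable initial set is $X_0$, and the target is $x_T(t)$. Lebesgue measure is $m$, and $a_+=\max\{a,0\}$. The operators $\nabla$, $D$ and $*$ act in $x$. We omit $t$ when it is fixed. The motion of the environment does not depend on the robot.

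**Assumption 1.** There are $r>0$ and $v\ge0$ such that, for all $t,t'\ge0$:

1. The free space $\{d(t,\cdot)>0\}$ is connected. Each point with $d<2r$ has a unique nearest point in $X_u(t)$, that is, $X_u(t)$ has reach at least $2r$.
2. $|d(t,x)-d(t',x)|\le v|t-t'|$ for all $x$.
3. $x_T$ is $C^1$, $v_T:=\sup|\dot x_T|<\infty$, and $d(t,x_T(t))\ge2r$.
4. $d(0,\cdot)\ge3r/2$ on $X_0$.

The first item excludes narrow passages and sharp concave corners. It allows polytopes, thin walls, tori and mazes. The setting of [13], with the balls kept uniformly apart, is obtained by taking $X$ to be a large ball and $r$ small. We write

$$F(t)=\{x:d(t,x)\ge r\},\qquad B(t)=\{x:|x-x_T(t)|\le r/2\}.$$

**Lemma 1** ([14, Theorem 4.8]). *If a closed set has reach at least $2r$, its distance function $d$ is $C^1$ on $\{0<d<2r\}$, with unit gradient $\nu$. On that set, $d(x+s\nu(x))=d(x)+s$ for $-d(x)\le s\le2r-d(x)$.*

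Put $\mu=\min\{d,2r-d\}$. Comparing $d$ with the distances to the two ends of the segment in Lemma 1 gives, for every $y$,

$$|d(y)-d(x)-\nu(x)\cdot(y-x)|\le\frac{|y-x|^2}{2\mu(x)}.\tag{1}$$

A function that is both semiconcave and semiconvex with constant $C$ has a $C$-Lipschitz gradient [15]. Hence $\nu$ is locally Lipschitz, with $\|D\nu\|\le1/\mu$ and $(D\nu)\nu=0$ a.e.

Now take $(t,x)$ and $(t',x')$ with clearances in $[r,3r/2]$, and let $\varpi=|x-x'|+v|t-t'|$. By (1), $(\nu(t,x)-\nu(t',x'))\cdot z\le2\varpi+2|z|^2/r$ for all $z$. Optimizing over $z$ gives

$$|\nu(t,x)-\nu(t',x')|\le4\sqrt{\varpi/r}.\tag{2}$$

Throughout, $0<h\le r/50$ and $S(t)=\{d(t,\cdot)\ge r+3h\}$. The next lemma is a quantitative form of the Liouville argument of [10, 11]. In it, $\partial_t^+$ is the lower right Dini derivative.

**Lemma 2.** *On $\{t\ge t_0,\ d>r+2h\}$, let $\rho>0$ be bounded, and let $\rho$, $k$ and their first $x$-derivatives be continuous. Suppose that, for some $\lambda>0$,*

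$$k\cdot\nu>v\quad\text{where }d=r+3h,\tag{3a}$$

$$\partial_t^+\rho+\nabla\cdot(\rho k)\ge\lambda\rho\quad\text{on }S(t)\setminus B(t).\tag{3b}$$

*Then every solution of $\dot x=k(t,x)$ from $S(t_0)$ exists and stays in $S(t)$ for all $t\ge t_0$. Its first time $\tau$ in $B(t)$ satisfies*

$$\int_{\{\tau>t\}}\rho(t_0,x)\,dx\le e^{-\lambda(t-t_0)}\int_{S(t)\setminus B(t)}\rho(t,x)\,dx.\tag{4}$$

*In particular, $\tau<\infty$ a.e. on $S(t_0)$.*

**Proof.** Whenever $d(t,x(t))=r+3h$, its lower right derivative is at least $k\cdot\nu-v>0$. Solutions therefore stay in $S(t)$, and by compactness they exist for all time.

Let $\phi_t$ be the flow and $j=\det D\phi_t$, so that $\partial_tj=(\nabla\cdot k)j$. By (3b), the continuous function $e^{-\lambda t}\rho(t,\phi_t(x))j(t,x)$ has nonnegative lower right derivative before $\tau(x)$, and is thus nondecreasing there. Integrating over $\{\tau>t\}$ and changing variables gives (4). The right side of (4) tends to zero. ∎

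## 3 Dynamic Safe Navigation

This section states the problem, constructs the densities, and proves the sufficiency results.

**Problem 1 (Dynamic Safe Navigation with a Speed Limit).** For $\dot x=u$ and a given $U>0$, find a feedback $u(t,x)$ that is continuous, $C^\infty$ in $x$, and bounded in norm by $U$. Every solution from $X_0$ must exist for all $t\ge0$ and avoid $X_u(t)$. For a.e. initial state in $X_0$, the solution must satisfy $x(t)-x_T(t)\to0$.

### 3.1 Construction of Time-Varying Density Functions

Let $V(t,x)$ be the length of a shortest path from $x$ to $x_T(t)$ within the frozen set $F(t)$. Define the *growth rate*

$$\Lambda=\operatorname*{ess\,sup}_{\{(t,x):\,d(t,x)>r\}}\partial_tV(t,x).\tag{5}$$

At points of differentiability with $d>r$, the vector $e=-\nabla V$ is the unit initial direction of any shortest path.

**Lemma 3.** *Under Assumption 1, the following hold.*

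1. *Two points of $F(t)$ at distance $b\le r$ are joined in $F(t)$ by a path of length at most $b+b^2/r$. Moreover, $\ell:=\sup_{t,x}V<\infty$.*
2. *$V$ is locally Lipschitz on $\{(t,x):d>r\}$, and $v_T\le\Lambda\le v_T+v\ell/r$.*
3. *$V-|x|^2/(2h)$ is locally concave on $G(t)=\{d>r+h,\ |x-x_T|>h\}$.*
4. *$e\cdot\nu\ge-\eta$ a.e. on $\{r<d\le r+5h\}$, where $\eta=2\sqrt{5h/r}$.*

**Proof.** See the Appendix. ∎

In particular, $\Lambda$ is always finite. Let $\chi(s)$ equal $1$ for $s\le r+4h$, equal $0$ for $s\ge r+5h$, and be affine in between. For gains $\beta,\gamma>0$, we consider two choices of a potential $W$ and a velocity field $q$.

*Design A (least speed).* Take $\beta^2+\gamma^2=U^2$, put $\Lambda_*=\Lambda$, and set

$$W=V,\qquad q=\beta e+\chi(d)\,(\gamma-\beta e\cdot\nu)_+\,\nu.\tag{6a}$$

*Design B (gradient).* Take $\beta+\gamma=U$ with $\gamma\le\beta$, put $\Lambda_*=\Lambda+v$, and set

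$$W=V+\frac\gamma\beta\int_d^\infty\chi(s)\,ds,\qquad q=-\beta\nabla W=\beta e+\gamma\chi(d)\nu.\tag{6b}$$

The correction in (6a) is the half-space projection familiar from safety filters, used with sets of positive reach in [16]. Both fields $q$ can jump where shortest paths are not unique.

Let $K$ be a smooth radial kernel of unit mass. Assume that it is positive and strictly decreasing in the radius on $\{|x|<h\}$, and zero elsewhere.

**Definition 1 (Geodesic density).** For $\alpha>0$, define on $\{d>r+2h\}$

$$\rho=K*e^{-\alpha W},\qquad k=\frac{K*(e^{-\alpha W}q)}{\rho}.\tag{7}$$

Smoothing a density and its flux with one kernel is a standard device for continuity equations [17, Section 8.1]. In Design B, $k=(\beta/\alpha)\nabla\rho/\rho$. In Design A, the same identity holds wherever $d\ge r+6h$.

The parameters are required to satisfy

$$\gamma-v>9U\sqrt{h/r},\qquad c:=\beta-\Lambda_*-9U\sqrt{h/r}-\frac{3nU}{\alpha h}>0.\tag{8}$$

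Upper bounds on $v$ and $\Lambda$ are enough to select them. Once they are fixed, $k(t,\cdot)$ depends only on $X_u(t)$ and $x_T(t)$.

**Lemma 4.** *Under Assumption 1 and (8), in either design, $\rho$ and $k$ are $C^\infty$ in $x$, and they and their $x$-derivatives are continuous in $(t,x)$. Moreover, $|k|\le U$, and (3a) and (3b) hold with $\lambda=\alpha c$.*

**Proof.** See the Appendix. ∎

**Remark 1.** Smoothing can create equilibria where two shortest routes compete, so $V$ need not decrease along solutions. However, Lemma 3(3) shows that the jumps of $e$ contribute *positive* divergence. Inequality (3b) is linear in $(\rho,\rho k)$, so it survives convolution. No nondegeneracy of the equilibria is needed, and they may appear or merge as the obstacles move.

### 3.2 Almost Everywhere Safe Navigation using Geodesic Densities

We first treat a static target and then allow it to move.

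#### 3.2.1 Dynamic Unsafe Set

**Theorem 1 (Dynamic Unsafe Set).** *Let Assumption 1 hold with a static target. Suppose that*

$$U>\sqrt{\Lambda^2+v^2}\ \ \text{in Design A},\qquad\text{or}\qquad U>\Lambda+2v\ \ \text{in Design B}.$$

*Then (8) can be satisfied, and $u=k(t,x)$ solves Problem 1. Every solution from $X_0$ keeps clearance at least $r+3h$. Every solution that enters $B$ converges exponentially to $x_T$. For all $L,t\ge0$, the entry time satisfies*

$$m\{x\in X_0:V(0,x)\le L,\ \tau(x)>t\}\le m(X)\,e^{-\alpha(ct-L)}.\tag{9}$$

**Proof.** In Design A, choose $\beta>\Lambda$ and $\gamma>v$ with $\beta^2+\gamma^2=U^2$. In Design B, choose $\gamma=(U-\Lambda)/2$ and $\beta=(U+\Lambda)/2$. Then (8) holds if we first take $h$ small and then $\alpha$ large.

**Avoidance:** Since $X_0\subset S(0)$, this follows from Lemmas 2 and 4.

**Convergence:** Let $x\in X_0$ with $V(0,x)\le L$. On the ball of radius $h$ about $x$ we have $W=V\le L+h$, so $\rho(0,x)\ge e^{-\alpha(L+h)}$. Outside $B$, the bound $W\ge|x-x_T|$ gives $\rho\le e^{-\alpha(r/2-h)}\le e^{-\alpha h}$. Substituting into (4) proves (9). Taking $L=\ell$ shows that a.e. solution enters $B$.

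Now put $x_T=0$. Within distance $h$ of $B$, we have $W=|x|$ and $q=-\beta\nabla W$. Thus, on $B$, the density is radial and $k=(\beta/\alpha)\nabla\rho/\rho$. For $x\ne0$, let $z^*$ be the reflection of $z$ in the hyperplane $x^\perp$. Then

$$x\cdot\nabla\rho(x)=-\alpha\int_{z\cdot x>0}\big[K(x-z)-K(x-z^*)\big]e^{-\alpha|z|}\frac{z\cdot x}{|z|}\,dz<0,$$

because the bracket is nonnegative, and positive near $z=x$. At the origin, the Hessian of $\rho$ is a multiple of the identity. Its trace is $\alpha\int K'(|z|)e^{-\alpha|z|}dz<0$, where $K'$ is the radial derivative. Hence $x\cdot k\le-c'|x|^2$ on $B$ for some $c'>0$. ∎

By (9), for large $\alpha$, all but an exponentially small volume of the states with $V(0,x)\le L$ arrive by any fixed time exceeding $L/c$. In Design A, $c$ can be made arbitrarily close to $\sqrt{U^2-v^2}-\Lambda$.

**Remark 2.** The density in [13] is $\Psi/(|x|^2+\kappa)^\alpha$, with $\Psi=\theta>0$ on the obstacles. The convergence argument there takes $\alpha$ of order at least $\theta^{-2}$, while the avoidance argument takes $\theta$ small. For one static ball, $|\nabla\log\Psi|=O(1/\theta)$, so these choices make the radial velocity negative everywhere except at the target. By symmetry, a solution starting directly behind the ball passes through its center. An open set of nearby solutions then collides as well. Condition (3a) rules this out.

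#### 3.2.2 Dynamic Target Set

Let $y=x-x_T(t)$. Let $\zeta(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le r/4$ and to $0$ for $|y|\ge r/2$. We use the feedforward term of [13], but only near the target:

$$u=(1-\zeta)\,k+\zeta\Big(\dot x_T-\frac cr\,y\Big).\tag{10}$$

**Theorem 2 (Dynamic Unsafe and Target Sets).** *Let Assumption 1 hold, with the speed condition and parameters of Theorem 1. Then (10) solves Problem 1, with the same clearance and the same estimate (9). After entry into $B(t)$,*

$$|x(t)-x_T(t)|\le\tfrac r2\,e^{-c(t-\tau)/r}.$$

**Proof.** Outside $B(t)$ we have $u=k$, and the proofs of avoidance and of (9) did not use that the target is static. Inside $B(t)$, the clearance is at least $3r/2$. Also $|u|\le U$, because $v_T+c/2\le\beta$.

Suppose $r/4\le|y|\le r/2$. Then $k$ is an average of vectors $-\beta z/|z|$ with $|z-y|\le h$. Since $v_T\le\Lambda$,

$$(k-\dot x_T)\cdot\frac y{|y|}\le-\beta\Big(1-\frac{4h}r\Big)+v_T\le-c.\tag{11}$$

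Therefore $y\cdot\dot y\le-(c/r)|y|^2$ throughout $B(t)$. ∎

### 3.3 Density Functions Generated by a Strategy

A particular environment may be navigable below the threshold of Theorem 1, for example by waiting for a favorable moment. Density feedback can reproduce such behavior.

**Definition 2.** A *strategy of speed $U_0$ and horizon $T$* assigns to each $s\ge0$ and $z\in F(s)$ a $U_0$-Lipschitz path. The path starts from $z$ at time $s$, stays in $F(t)$, and enters $B(t)$ by time $s+T$. No regularity in $(s,z)$ is required.

**Theorem 3 (Completeness).** *Let Assumption 1 hold, and suppose that a strategy of speed $U_0$ and finite horizon exists. For every $U>\max\{U_0,v,v_T\}$, Problem 1 is solved by a feedback of the form (10), where, after an initial ramp, $k$ admits a density satisfying (3). If the strategy's paths up to time $t$ use only the environment up to time $t$, the same is true of the feedback.*

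**Proof.** We release virtual particles that follow modified paths of the strategy, and use their smoothed occupancy as the density. Put

$$\varepsilon=U-U_0,\qquad\Delta_1=\frac r{128U},\qquad\delta=\frac{\varepsilon\Delta_1}4,\qquad c=\frac{U-v_T}2.$$

Choose $h$ so small that

$$5h<\frac{\varepsilon\delta}{32U},\qquad U\big(1-4\sqrt{2h/r}\big)>v,\qquad\frac{8Uh}r\le c.$$

**Particles:** A particle released in $F(s)$ passes through three stages, some of which may be empty.

In the first stage, it moves with velocity $U\nu$ until $d\ge r+\delta$. This takes time at most $\delta/(U-v)$.

The second stage starts at some time $s_1$. Let $p$ be the strategy's path from the current position. We shift $p$ inward, as is customary in state-constrained control [18]. Let $\hat\nu(t)=\nu(t,p(t))$ when $d(t,p(t))\le3r/2$, and $\hat\nu(t)=0$ otherwise. Set $\hat\nu(t)=\hat\nu(s_1)$ for $t<s_1$. The particle follows $p+\theta\bar\nu$, where

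$$\bar\nu(t)=\frac1{\Delta_1}\int_{t-\Delta_1}^t\hat\nu,\qquad\theta(t)=\min\{\delta,\varepsilon(t-s_1)/2\}.$$

Its speed is at most $U_0+\varepsilon/2+2\delta/\Delta_1=U$.

We claim that its clearance exceeds $r+5h$ during this stage. This is immediate when $d(t,p)>5r/4$. Otherwise (2) gives $\bar\nu\cdot\nu(t,p)\ge1/2$, and then (1) gives

$$d(t,p+\theta\bar\nu)\ge d(t,p)+\theta/4.$$

For $t-s_1\le\delta/(4U)$ we have $d(t,p)\ge r+\delta/2$. Afterwards $\theta\ge\varepsilon\delta/(8U)$. The claim follows in both cases.

The third stage begins as soon as the particle's position $y$ relative to the target satisfies $|y|\le3r/4$. From then on, its velocity is $-Uy/\max\{|y|,r/8\}$. It remains in $\{|y|\le3r/4\}$, and it stays in $\{|y|\le r/8\}$ once its age exceeds

$$T'=\frac\delta{U-v}+T+\frac r{U-v_T}.$$

**Density:** Let $\Delta=h/(4U)$, and fix a lattice of covering radius at most $h/4$. At each time $s\in\{0,\Delta,2\Delta,\dots\}$, release a particle from every lattice point of $F(s)$. Denote the release times by $s_i$ and the paths by $p_i$. With $a(s)=(T'-|s-T'|)_+$, set

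$$(\rho_0,J_0)(t,x)=\sum_i a(t-s_i)\,K(x-p_i(t))\,\big(1,\dot p_i(t)\big).$$

The number of nonzero terms is uniformly bounded. Let $(\rho,J)$ be the convolution of $(\rho_0,J_0)$ in time with a smooth kernel that is positive exactly on $(0,\Delta)$. This uses only past values.

If $t>0$ and $d(t,x)>r+2h$, some particle of age in $(0,\Delta]$ lies within $h/2$ of $x$. Hence $\rho>0$ there. The field $k=J/\rho$ is then smooth and satisfies $|k|\le U$. For a.e. $t$,

$$\partial_t\rho_0+\nabla\cdot J_0=\sum_i a'(t-s_i)K(x-p_i(t)).$$

Only particles younger than $T'$ contribute to $\rho$ outside $B(t)$, and for them $a'\ge a/T'$. This proves (3b) with $\lambda=1/T'$.

**Avoidance and convergence:** Where $d=r+3h$, every contributing particle has clearance at most $r+5h$, and so is in the first stage. By (2), $k\cdot\nu\ge U(1-4\sqrt{2h/r})>v$, which is (3a).

Where $r/4\le|y|\le r/2$, every contributing velocity equals $-Uz/|z|$ for some $z$ with $|z-y|\le2h$. As in (11), this gives $(k-\dot x_T)\cdot y/|y|\le-c$.

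Finally, multiply $k$ by a smooth ramp equal to $0$ for $t\le\Delta$ and to $1$ for $t\ge2\Delta$, and use (10). Until time $2\Delta$, solutions from $X_0$ keep clearance at least $3r/2-h$. The flow up to that time is a local diffeomorphism, so preimages of null sets are null. Lemma 2 with $t_0=2\Delta$ and the last step of Theorem 2 complete the proof. ∎

## 4 Case Studies

We evaluate the threshold analytically in two families of environments.

### 4.1 A Translating Obstacle of General Shape

Let Assumption 1 hold in a fixed convex room with a static target. Suppose that one rigid obstacle undergoes a $v$-Lipschitz translation $z(t)$ and stays more than $2r$ from the walls.

The walls do not affect shortest paths. Indeed, projecting a path onto the convex set of points at distance at least $r$ from the walls does not lengthen it, and keeps it at distance at least $r$ from the obstacle. Hence

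$$V(t,x)=V_0\big(x-z(t),\,x_T-z(t)\big),$$

where $V_0$ is the geodesic distance outside the inflated obstacle. Since $V_0$ is locally $1$-Lipschitz in each argument, $\Lambda\le2v$. Thus $U>\sqrt5\,v$ suffices in Design A, and $U>4v$ in Design B. These bounds do not depend on the size or shape of the obstacle, which may be an entire maze.

### 4.2 A Deforming Corridor

The next environment is a thin corridor carrying a wave away from the target, in the spirit of the drifting segments of [6, Section 5.1]. A short piece of the corridor also vibrates sideways. To pass that piece, the robot must supply a tangential and a normal velocity at the same time.

**Theorem 4 (Sharpness).** *Let $n\ge2$, $\Lambda_0,v_0>0$ and $0<U<\sqrt{\Lambda_0^2+v_0^2}$. There is a time-periodic environment satisfying Assumption 1 for some $r>0$, with a static target, $v\le v_0$, $\Lambda\le\Lambda_0$ and a nonempty open $X_0$, in which no collision-free path of speed at most $U$ from $X_0$ ever enters $B$.*

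**Proof.** Choose $\Lambda_1\in(0,\Lambda_0)$ and $v_1\in(0,v_0)$ with $U^2<\Lambda_1^2+v_1^2$.

Consider embedded planar arcs $\Gamma(t,z)$, $z\in[0,1]$, that are straight and static near both ends. The target is $\Gamma(t,0)$. Let $\sigma(t,z)$ be arclength from the target, $(\mathbf t,\mathbf n)$ the Frenet frame, and $\kappa$ the signed curvature. Define

$$N=\partial_t\Gamma\cdot\mathbf n,\qquad E=\partial_t\sigma-\partial_t\Gamma\cdot\mathbf t.$$

A point at fixed arclength has velocity $-E\mathbf t+N\mathbf n$. Differentiating $E$ in $z$ shows that

$$E=-\int_0^z\partial_t\Gamma\cdot\partial_z\mathbf t\,dz=-\int_0^\sigma N\kappa\,d\sigma.\tag{12}$$

**The wave:** Let $a$ be smooth and supported in $(0,1)$, with $0\le a\le1$ and $a=1$ on $[1/3,2/3]$. Put

$$\Gamma=(z,f),\qquad f=a(z)\sin\varphi,\qquad\varphi=\xi z-\omega t,\qquad\omega=\pi\Lambda_1/2.$$

Write $g=\sqrt{1+f_z^2}$. Since $f_t=-(\omega/\xi)(f_z-a'\sin\varphi)$, we have $N=f_t/g=O(1/\xi)$. Insert the same expression for $f_t$ into (12), use $\int_0^zf_z\,d(f_z/g)=1-1/g$, and integrate the other term by parts. This gives

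$$E=\omega\int_0^za'\cos\varphi\,\frac{f_z}g\,dz+O(1/\xi).$$

Let $\xi\to\infty$. Wherever $a(z)>0$, the difference $\cos\varphi\,f_z/g-|\cos\varphi|$ tends to zero uniformly in $t$. Wherever $a(z)=0$, also $a'(z)=0$. Dominated convergence and averaging therefore give, uniformly in $(t,z)$,

$$E\to\frac{2\omega}\pi a(z)=\Lambda_1a(z),\qquad\frac\sigma\xi\to\frac2\pi\int_0^za.$$

Fix a large $\xi$ and put $\sigma_0=\sigma(0,1/2)$. Points with arclength near $\sigma_0$ then lie in $\{a=1\}$ at all times.

**The vibration:** Let $\psi(\sigma)\in[0,1]$ be a smooth cutoff equal to $1$ near $\sigma_0$. Let $\Theta$ be a periodic triangular wave with slopes $\pm1$. Replace $\Gamma$ by

$$\Gamma+\epsilon v_1\Theta(t/\epsilon)\,\psi(\sigma)\,\mathbf n,$$

where the period of $\Theta(t/\epsilon)$ divides $2\pi/\omega$. As $\epsilon\to0$, these arcs converge to the original ones with all $z$-derivatives. The value of $N$ changes by $\pm v_1\psi+o(1)$. By (12), $E$ changes by at most $v_1\int\psi|\kappa|\,d\sigma+o(1)$.

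Choose $\xi$ large, then the support of $\psi$ short, and then $\epsilon$ small. We obtain periodic embedded arcs and an interval $I=[\sigma_0-b,\sigma_0]$, with $0<b<\sigma_0$, such that, apart from the switching times of $\Theta$,

$$\sup E<\Lambda_0,\qquad\sup|N|<v_0,\qquad E>0\ \text{ and }\ E^2+N^2>U^2\ \text{ on }I.\tag{13}$$

These arcs are now fixed.

**The environment:** Let the free space be the open $2r$-neighborhood of the arc in $\mathbb R^n$. For small $r$, all the arcs have reach at least $4r$, so $d=(2r-\operatorname{dist}(\cdot,\Gamma))_+$. A free point off the arc has a unique nearest unsafe point, on the ray from its nearest point of the arc. The time derivative of $d$ is bounded by $\sup|N|$. Thus Assumption 1 holds with $v\le v_0$ and

$$X_0=\{x:\operatorname{dist}(x,\Gamma(0,\cdot))<r/2,\ \sigma>\sigma_0\}.$$

Here $\sigma$ is extended to the tube by nearest-point projection.

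**No path crosses $I$:** A Lipschitz path on the arc itself has velocity $(\dot\sigma-E)\mathbf t+N\mathbf n$. If its speed is at most $U$, then (13) forces $\dot\sigma>0$ a.e. while $\sigma\in I$.

Suppose that, for a sequence $r\to0$, paths of speed at most $U$ in the tube cross $I$ downward. Their coordinates $\sigma$ have a common Lipschitz constant $C$, so each crossing lasts at least $b/C$. Divide a crossing into time windows of length between $b/C$ and $2b/C$. Over one of these windows, $\sigma$ does not increase. By periodicity and the Arzelà–Ascoli theorem, a subsequence of these pieces converges to a path on the arc. That path has speed at most $U$, stays in $I$ for a positive time, and has no net increase of $\sigma$. This is a contradiction. For small $r$, therefore, $B$ cannot be reached from $X_0$.

**The growth rate:** Prolong the far end of the arc by a half-line. This does not change $V$, since the straight end of $F$ is convex. Use arclength $\sigma$ and normal coordinates $w\in\mathbb R^{n-1}$, with $w_1$ along $\mathbf n$. In these coordinates $F$ is a fixed set, with metric $(1-\kappa w_1)^2d\sigma^2+|dw|^2$. The time derivative of this metric is $O(r)$. Hence $V$ changes at rate $O(r)$ at fixed coordinates, and the chain rule gives

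$$\partial_tV=\nabla V\cdot(E\mathbf t-N\mathbf n)+O(r)\quad\text{a.e.}\tag{14}$$

On a fixed piece of the arc next to the target, $E=N=0$. We show that elsewhere $e+\mathbf t\to0$ uniformly as $r\to0$.

Let $p$ be a unit-speed shortest path from $x$. For $s\le r$, Lemma 3(1) gives $|p(s)-x|\ge s-s^2/r$. The parallelogram law then yields

$$\Big|\frac{p(s/2)-x}{s/2}-\frac{p(s)-x}s\Big|\le\sqrt{2s/r}.$$

Summing over dyadic scales gives

$$\Big|e-\frac{p(s)-x}s\Big|\le5\sqrt{s/r}.\tag{15}$$

Take any sequence of times and points outside the fixed piece, with $r\to0$, and magnify by $1/r$ about $x$. Along a subsequence, $F$ converges to a straight solid cylinder, and $p$ converges to a length-minimizing ray in it. Such a ray is straight, and hence parallel to the axis. Its direction is $-\mathbf t$. Otherwise, after travelling more than $2r$, the path $p$ would have to return to its initial cross-section, which is convex and has diameter $2r$. Apply (15) with $s=\theta r$, let $r\to0$, and then let $\theta\to0$. This proves $e+\mathbf t\to0$.

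By (14), $\limsup_{r\to0}\Lambda\le\sup E<\Lambda_0$. Any sufficiently small $r$ completes the construction. ∎

## 5 Conclusions

Under Assumption 1, a smoothed geodesic density yields safety from every initial state and convergence from almost every one, at any speed above $\sqrt{\Lambda^2+v^2}$. No controller can guarantee navigation below this threshold over the whole class. In individual environments, density feedback can also match slower strategies, subject to Theorem 3. We have not settled the case of equality, or whether a pure gradient feedback can attain the threshold. Local sensing and obstacles that react to the robot are outside the scope of these results.

## 6 Appendix

**Proof of Lemma 3.** For $0<a<2r$, define $P_a(x)=x+(a-d(x))_+\nu(x)$. By Lemma 1, $P_a$ is a continuous retraction of the free space onto $\{d\ge a\}$. Along a Lipschitz path $p$, a.e. where $d<a$,

$$(P_a\circ p)'=(I-\nu\nu^\top)p'+(a-d)(\nu\circ p)'.$$

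Let $0\le s\le r/2$. It follows that $P_r$ on $\{d\ge r-s\}$, and $P_{r+s}$ on $\{d\ge r\}$, multiply lengths by at most $1+s/(r-s)$.

*Item 1.* The segment between the two points lies in $\{d\ge r-b/2\}$. Applying $P_r$ gives the length bound.

The set $F(t)$ is connected, being the image of the free space under $P_r$. Cover $X$ by $M$ closed cubes of diameter $r$. Any two points of $F(t)$ are linked by a chain of distinct cubes in which consecutive cubes share a point of $F(t)$. Hence $\ell\le2rM$. Shortest paths exist by compactness.

*Item 2.* In $x$, the function $V$ is locally $1$-Lipschitz on $\{d>r\}$. For $t'$ close to $t$, put $s=v|t-t'|$ and suppose $d(t,x)\ge r+s$. Apply $P_{r+s}$, taken at time $t$, to a shortest path from $x$. The image lies in $F(t')$ and has the same endpoints. Appending the segment from $x_T(t)$ to $x_T(t')$ gives

$$V(t',x)\le\Big(1+\frac s{r-s}\Big)V(t,x)+v_T|t-t'|.$$

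This proves the Lipschitz property and the upper bound on $\Lambda$. The lower bound follows because $V=|x-x_T(t)|$ near the target.

*Item 3.* For $x\in G(t)$, the closed ball of radius $h$ about $x$ lies in $F(t)$ and excludes the target. A shortest path therefore begins with a segment from $x$ to some $z$ with $|x-z|=h$. For $|y-x|\le h$,

$$V(y)\le V(z)+|y-z|\le V(x)+\frac{x-z}h\cdot(y-x)+\frac{|y-x|^2}{2h}.$$

So $V-|\cdot|^2/(2h)$ has an upper supporting affine function at each point of $G(t)$, valid within distance $h$. This implies local concavity.

*Item 4.* Put $b=\sqrt{5hr}<r/3$, and let $p$ be a unit-speed shortest path from $x$. Its length is at least $2r-d(x)>b$, and $r\le d(p(\sigma))<3r/2$ for $\sigma\in[0,b]$. On this interval, replace $p$ by

$$p(\sigma)+s(1-\sigma/b)\,\nu(p(\sigma)).$$

For small $s>0$, the new path lies in $F$ and starts at $x+s\nu(x)$. Differentiating its length at $s=0$ gives

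$$\nabla V\cdot\nu\le\int_0^bp'\cdot\Big[-\frac{\nu\circ p}b+\Big(1-\frac\sigma b\Big)(\nu\circ p)'\Big]d\sigma\le\frac{d(x)-d(p(b))}b+\frac br\le\frac{5h}b+\frac br=\eta.\qquad∎$$

**Proof of Lemma 4.**

**Regularity:** Both $\rho$ and $\rho k$ are convolutions of bounded functions with $K$, so they are smooth in $x$. As $t'\to t$, $V(t',\cdot)\to V(t,\cdot)$ locally uniformly. Gradients of convergent concave functions converge a.e. Hence $e(t',\cdot)\to e(t,\cdot)$ a.e. along any sequence, by Lemma 3(3) and the explicit form of $V$ near the target. Together with (2) and dominated convergence, this gives the required continuity.

**Speed bound:** In Design B, $|q|\le\beta+\gamma=U$. In Design A, $q$ is a convex combination of $\beta e$ and $\beta e+(\gamma-\beta e\cdot\nu)_+\nu$. The second vector either equals $\beta e$, or has normal component $\gamma$ and tangential component of norm at most $\beta$. Thus $|q|\le U$ in both designs. Since $k$ is an average of $q$, also $|k|\le U$.

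**Validity of (3a):** Let $d(x)=r+3h$ and $|z-x|\le h$. Then $\chi(d(z))=1$ and $|\nu(z)-\nu(x)|\le2h/r$. By (6) and Lemma 3(4), $q(z)\cdot\nu(z)\ge\gamma-\beta\eta$ a.e. Averaging and using (8),

$$k(x)\cdot\nu(x)\ge\gamma-U\eta-2Uh/r>v.$$

**Validity of (3b):** Write

$$q=\beta e+a\nu,\qquad a=\chi(d)(\gamma-\iota\beta e\cdot\nu)_+,$$

where $\iota=1$ in Design A and $\iota=0$ in Design B. We first show that, as distributions on $G(t)$,

$$\nabla\cdot q\ge-3nU/h.\tag{16}$$

On a relatively compact open subset of $G(t)$, replace $e$ by a mollification $e_\epsilon$, and denote the resulting quantities by $a_\epsilon$ and $q_\epsilon$. Then $|e_\epsilon|\le1$. By Lemma 3(3), $De_\epsilon$ is symmetric and $De_\epsilon\succeq-I/h$. The field $q_\epsilon$ is locally Lipschitz. Since $(D\nu)\nu=0$, we have a.e.

$$\nabla\cdot q_\epsilon=\beta\operatorname{tr}\big[(I-\vartheta\nu\nu^\top)De_\epsilon\big]+\chi'(d)(\gamma-\iota\beta e_\epsilon\cdot\nu)_++a_\epsilon\nabla\cdot\nu,$$

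where $\vartheta=\iota\chi(d)\mathbf 1_{\{\gamma>\beta e_\epsilon\cdot\nu\}}\in[0,1]$. The matrix $I-\vartheta\nu\nu^\top$ is positive semidefinite, with trace at most $n$. The three terms are therefore at least $-nU/h$, $-2U/h$ and $-4nU/r$, respectively. Their sum is at least $-3nU/h$. Since $q_\epsilon\to q$ boundedly and a.e., (16) follows.

Next we use Lemma 3(4). In Design A,

$$-q\cdot\nabla W=\beta+a\,e\cdot\nu\ge\beta-2U\eta.$$

In Design B,

$$-q\cdot\nabla W=\frac{|q|^2}\beta\ge\frac{\beta^2-2\beta a\eta+a^2}\beta\ge\beta(1-\eta^2).$$

Both lower bounds are at least $\beta-9U\sqrt{h/r}$.

Since $q$ is bounded, (16) extends to nonnegative, compactly supported Lipschitz test functions. We may therefore multiply test functions by $e^{-\alpha W}$, which gives

$$\nabla\cdot(e^{-\alpha W}q)\ge\alpha\Big(\beta-9U\sqrt{h/r}-\frac{3nU}{\alpha h}\Big)e^{-\alpha W}=\alpha(c+\Lambda_*)e^{-\alpha W}$$

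on $G(t)$. For $x\in S(t)\setminus B(t)$, the function $K(x-\cdot)$ is supported in $G(t)$. Testing against it yields

$$\nabla\cdot(\rho k)(x)\ge\alpha(c+\Lambda_*)\rho(x).$$

Finally, (5) and Assumption 1(2) give $W(t+s,\cdot)\le W(t,\cdot)+\Lambda_*s$ on the support of $K(x-\cdot)$, for small $s>0$. Hence $\partial_t^+\rho\ge-\alpha\Lambda_*\rho$. Adding the last two inequalities for $\rho$ proves (3b) with $\lambda=\alpha c$. ∎
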